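\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}

\title{Accurate Community Detection in Every Graph\\ Sandwiched between Two Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $K$ communities of linear sizes from a graph on $n$ vertices that is only known to contain one Stochastic Block Model and to be contained in another. An adversary who sees everything decides the remaining pairs. This covers monotone adversaries, dependent edges, inhomogeneous edge probabilities, and blocks that are entirely arbitrary. Let $r$ be the error of the best test for the label of a single vertex, when all other labels are revealed and the edge probabilities are least favorable. Assuming that the probabilities compared by this test have bounded ratios, we give a polynomial-time algorithm that, at every edge density and for every $s=o(n)$, misclassifies fewer than $s$ vertices with high probability as soon as
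\[
nr/s\to 0 .
\]
It returns one partition if the model is identifiable, and a list of bounded length otherwise. Under a mild condition on the two block models, every algorithm fails when $nr/s\to\infty$, already on an ordinary block model lying between them. The adversary therefore costs only a constant factor in the number of errors, and in identifiable models exact recovery is possible if and only if $nr\to0$. Earlier bounds lose an unbounded factor even for two equal communities and a monotone adversary.
\end{abstract}

\section{Introduction}

\citet{yp14} asked when a Stochastic Block Model (SBM) can be clustered with fewer than $s$ errors, for a prescribed $s=o(n)$, and whether an efficient algorithm succeeds whenever any algorithm does. For graphs drawn exactly from the SBM, this is now well understood. Their proof suggests a wider question. It never splits the sample. It lists a few deterministic properties of the graph and shows that they force an improvement rule to contract. How much of the SBM is then needed for optimal accuracy? We show that it is enough for the graph to lie between two SBMs.

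The vertex set $V$ has $n$ elements and a hidden partition $V_1,\dots,V_K$, with $|V_k|=\alpha_kn$. The number $K$ and the proportions $\alpha_k\ge\amin>0$ are fixed, and $\sigma(v)$ denotes the label of $v$. Each block $(k,j)$ carries an interval $I_{kj}=I_{jk}=[L_{kj},U_{kj}]\subseteq[0,1]$, which may depend on $n$ in any way. Draw independent uniform variables $\xi_{vu}=\xi_{uv}\in(0,1)$, one for each pair of distinct vertices. The observation is the adjacency matrix $A$ of \emph{any} simple graph such that
\begin{equation}\label{eq:model}
\one\{\xi_{vu}\le L_{kj}\}\;\le\; A_{vu}\;\le\;\one\{\xi_{vu}\le U_{kj}\},\qquad v\in V_k,\ u\in V_j .
\end{equation}
The graph may be chosen with full knowledge of $\sigma$ and $\xi$. The case $L=U$ is the general SBM. Taking $U_{kk}=1$ and $L_{kj}=0$ for $j\ne k$ gives the monotone adversary, who adds edges inside communities and deletes edges across them. Taking $I_{kj}=[0,1]$ makes a block arbitrary. The model also contains every random graph, however dependent, whose pairs can be ordered so that the probability $p_{vu}$ of each edge given the earlier pairs lies in its interval: just put $A_{vu}=\one\{\xi_{vu}\le p_{vu}\}$.

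Our benchmark is a test on one vertex. For $k\ne l$ and each $j$, let $(x^{kl}_j,x^{lk}_j)$ be a closest pair of points of $I_{kj}$ and $I_{lj}$. The two points coincide when the intervals meet. Define
\begin{equation}\label{eq:risk}
r_{kl}=1-d_{\rm TV}\Big(\bigotimes_{j}{\rm Bin}(\alpha_jn,x^{kl}_j),\ \bigotimes_{j}{\rm Bin}(\alpha_jn,x^{lk}_j)\Big),\qquad r=\max_{k\ne l}r_{kl}.
\end{equation}
Thus $r_{kl}$ is the smallest sum of the two error probabilities in deciding between labels $k$ and $l$ for a new vertex whose edges are drawn with these probabilities. We use two assumptions, the second for lower bounds only.
\begin{itemize}
\item[(A1)] There is a constant $\eta>1$ such that $x^{kl}_j\le\eta\,x^{lk}_j$ and $x^{kl}_j\le1-1/\eta$ whenever $x^{kl}_j\neq x^{lk}_j$.
\item[(A2)] For all $k\neq l$, one point of $I_{kl}$ minimizes over $I_{kl}$ both the distance to $I_{kk}$ and the distance to $I_{ll}$.
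\end{itemize}
Assumption (A1) allows sparse and dense graphs, weak signals, and blocks of different orders of magnitude. Assumption (A2) holds for a pair $k,l$ if $I_{kk}$ meets $I_{ll}$, if $I_{kl}$ is a point, or if $I_{kl}$ lies on the same side of $I_{kk}$ and $I_{ll}$. In particular it holds for every SBM and every monotone adversary.

We prove that the optimal number of misclassified vertices has order exactly $nr$. A polynomial-time algorithm attains this order simultaneously for all graphs in the sandwich \eqref{eq:model}. No algorithm improves on it for a suitable ordinary SBM with $L\le P\le U$. The result determines the number of errors itself, and not only its exponent. For this reason it gives a criterion for exact recovery that leaves no critical window open.

Some sandwiches do not determine the partition. For instance, the adversary can plant a copy of a community inside a large arbitrary block. The algorithm therefore returns a list of bounded length. It returns a single partition under an explicit identifiability condition.

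\section{Previous Results}

{\bf Exact Detection.} The threshold for two equal communities is due to \citet{abh16} and \citet{mns15}. The latter paper gives a necessary and sufficient condition in terms of a test on one vertex. \citet{yp14} gave a sufficient condition for unequal communities and conjectured that it is necessary. It is not tight for unequal sizes \citep{hwx16}, and the general threshold is given by the Chernoff--Hellinger divergence of \citet{as15}. Semirandom graphs go back to \citet{bs95} and \citet{fk01}, and the word ``sandwich'' to the hidden clique model of \citet{fk00}. For the planted partition model, semidefinite programs reach the threshold despite a monotone adversary \citep{hwx16,pw17}. \citet{pw17} showed that this adversary moves the threshold of more general SBMs, and conjectured its new value.

\medskip\noindent
{\bf Asymptotically Accurate Detection.} With independent edges, optimal error exponents were found by \citet{yp16}, \citet{zz16} and \citet{gmzz17}. For finer rates and recent algorithms, see \citet{zl20}, \citet{z26} and \citet{lwy26}. Against a monotone adversary, \citet{fc20} obtain $ne^{-J+O(\sqrt J)}$ errors for two equal communities, where $J$ is the optimal exponent. \citet{lm22} treat the planted partition model with $K$ communities. They reach the exponent of the worst community sizes and lose a factor $e^{O(\sqrt J\log J)}$. They also tolerate corrupted vertices, which we do not consider. We replace these factors by a constant, and do so for all the models \eqref{eq:model} that satisfy (A1).

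\medskip\noindent
{\bf Detectability.} At bounded degree, a monotone adversary moves the threshold for beating a random guess \citep{mpw16}. \citet{hhmrs26} study robust recovery with optimal overlap in that regime. Our results concern $s=o(n)$ only.

\medskip\noindent
Several ingredients below are borrowed. The plan of contracting the error set under deterministic conditions is that of \citet{co10} and \citet{yp14}. Least favorable pairs go back to \citet{h65}. \citet{lm22} boost a rough partition by a semidefinite program that discards suspicious vertices, and our masks play a similar role. Searching a semirandom input for a random-looking part appears in \citet{cg18}. The use of Grothendieck's inequality follows \citet{gv16}. For list recovery of planted partitions see \citet{csv17}, and for objectives that spread mass over all solutions see \citet{kkk19} and \citet{ry20}. The main new ingredient is the two-pass certification in Step 3 below, which works with a constant margin of log-likelihood.

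\section{Robust Algorithms and Their Performance}

The algorithm is given the intervals, the proportions $\alpha_k$, and a positive integer $s=o(n)$. Put
\[
\nu=\log(n/s),\qquad f=se^{\nu/10}=ne^{-9\nu/10}.
\]
The constants $C_0,C_1,\epsilon,t_2,\gamma_0,\gamma,\zeta$ depend only on $K,\alpha,\eta$ and are fixed in the appendix. We set $t_1=\epsilon\nu$. For a matrix $E$, we write $E_v$ for its row $v$ and $\|E\|$ for its spectral norm. We write $\|E\|_G$ for the maximum of $\sum_{v,u}E_{vu}\langle a_v,g_u\rangle$ over vectors $a_v,g_u$ of length at most one.

For two intervals with closest points $x,y$, let $\Delta=(x-y)^2/(x+y)$, with $\Delta=0$ if they meet. Let $D_{kl}=n\sum_j\Delta(I_{kj},I_{lj})$. Two blocks are \emph{separated} if their intervals satisfy $n\Delta\to\infty$. A \emph{symmetry} is a permutation $\chi$ of the labels with $I_{\chi(k)\chi(j)}=I_{kj}$ for all $k,j,n$. The model is \emph{identifiable} if every nonnegative $K\times K$ matrix $\pi$ with row sums and column sums $\alpha$, such that
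\[
\pi_{kk'}\pi_{jj'}=0\quad\text{whenever the blocks $(k,j)$ and $(k',j')$ are separated,}
\]
is supported on the graph of a symmetry. Informally, any other partition with the right sizes must contradict the intervals somewhere.

The algorithm, called Sandwich Partition, has three steps.

\medskip\noindent
{\bf 1. Denoising.} For each block $(k,j)$, put $x=L_{kj}$ and solve
\begin{equation}\label{eq:P1}
\begin{aligned}
\text{maximize }\sum_{v,u}\sqrt{Z_{vu}}\quad\text{subject to }\ & Z_{vu}=\langle a_v,g_u\rangle\ge0,\quad \|a_v\|,\|g_u\|\le1,\\[-2mm]
& E_{vu}\le(A_{vu}-x)Z_{vu},\quad \|E\|_G\le C_0n\sqrt{1+nx}.
\end{aligned}
\end{equation}
Let $T^{kj}_{vu}=\one\{Z_{vu}>\zeta^2/16\}$. This matrix marks the region in which $A$ contains a random-looking graph of density $x$.

\medskip\noindent
{\bf 2. Rough partitions.} For each pair $\{k,l\}$, choose $j$ maximizing $\Delta(I_{kj},I_{lj})$, and name the pair so that $I_{kj}$ lies above $I_{lj}$. Given a tuple $w\in V^K$, a vertex $v$ prefers $k$ to $l$ if $T^{kj}_{vw_j}=1$, and prefers $l$ to $k$ otherwise. Let $\tau_w(v)$ be the label that $v$ prefers to all others, or $1$ if there is none. Call $\tau_w$ \emph{popular} if at least $(\amin n)^K/2$ tuples give labelings within Hamming distance $2\gamma n/5$ of it. The list $\mathcal L$ is a maximal family of popular labelings at mutual distances greater than $4\gamma n/5$.

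If the model is identifiable, we keep just one member $\tau$ of $\mathcal L$ that passes the following test. Each class $\tau^{-1}(k)$ must have size within $\gamma n$ of $\alpha_kn$. Moreover, whenever $(k,j)$ and $(l,i)$ are separated with $I_{kj}$ above $I_{li}$, the matrix $T^{kj}$ must have at most $3\gamma n^2$ zeros on $\tau^{-1}(k)\times\tau^{-1}(j)$, and at most $3\gamma n^2$ ones on $\tau^{-1}(l)\times\tau^{-1}(i)$.

\medskip\noindent
{\bf 3. Improvement.} A vote among neighbors is no longer safe, because the adversary can wire misclassified vertices so that they support each other. Instead, a vertex earns a label by exhibiting evidence that lies below its observed scores and looks random. Such evidence cannot be concentrated on a few misclassified vertices.

With $x=x^{kl}_j$ and $y=x^{lk}_j$, define the score
\[
S^{kl}_j(a)=a\log\frac xy+(1-a)\log\frac{1-x}{1-y},\qquad a\in\{0,1\},
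\]
and let $S^{kl}_j=0$ when $x=y$. For the current labeling $\tau$, put $\hat S^{kl}_{vu}=(\nu/D_{kl})\,S^{kl}_{\tau(u)}(A_{vu})$ for $u\ne v$, and $\hat S^{kl}_{vv}=0$. For $F\subseteq V$ and $b>0$ we use three convex sets of $F\times V$ matrices.
\begin{itemize}
\item The set $\cY(F,b)$ of \emph{masks} consists of the matrices $Y_{vu}=\langle a_v,g_u\rangle$ with
\[
\|a_v\|,\|g_u\|\le1,\qquad 0\le Y_{vu}\le\|g_u\|^2,\qquad \sum_{u\in F}\|g_u\|^2\le b,\qquad \sum_{u\notin F}\|g_u\|^2\le C_1b/\nu .
\]
\item The set $\cN(F)$ consists of the sums $M+N$ with $\max|M_{vu}|\le C_0\nu/n$ and $\|N\|\le C_0\sqrt\nu$.
\item The set $\cN'(F)$ consists of the members of $\cN(F)$ whose $F\times F$ block is \emph{thin}. This means that the block is a sum $Q_1+Q_2+Q_3$, where the rows of $Q_1$ and the columns of $Q_2$ have $\ell_1$-norm at most $C_0$, and $\|Q_3\|_G\le s$.
\end{itemize}
Each round calls Algorithm~\ref{alg:certify} twice. The first call asks for the large margin $t_1$ and leaves a small set $F$ undecided. The noise inside a small set is thin, so the second call can settle $F$ with the constant margin $t_2$.

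\begin{algorithm}[t]
\caption{Sandwich Partition}\label{alg:main}
\begin{algorithmic}
\STATE {\bf Input:} $A$, the intervals $I_{kj}$, the proportions $\alpha_k$, and $s$.
\STATE {\bf 1. Denoising.} Compute the matrices $T^{kj}$ from \eqref{eq:P1}.
\STATE {\bf 2. Rough partitions.} Compute the list $\mathcal L$.
\STATE {\bf 3. Improvement.} Treat each $\tau\in\mathcal L$ as follows.
\FOR{$i=\lceil\log_2(\gamma_0n/s)\rceil$ {\bf down to} $0$}
\STATE $b\leftarrow2^is$
\STATE $(\tau,F)\leftarrow{\rm Certify}(\tau,V,b,t_1,\cN(V))$
\STATE {\bf if} $b\le f$ {\bf then} $(\tau,F')\leftarrow{\rm Certify}(\tau,F,b,t_2,\cN'(F))$
\ENDFOR
\STATE {\bf Output:} the improved labelings.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Certify$(\tau,F,b,t,\cK)$}\label{alg:certify}
\begin{algorithmic}
\STATE Maximize $\sum_{v\in F}\sum_kz^k_v$ over $z^k\in[0,1]^F$, $Y^k\in\cY(F,b)$ and $E^{kl}\in\cK$ $(k\ne l)$, subject to
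\[
\sum_kz^k_v\le1,\qquad Y^k_{vu}\le z^k_v,\qquad E^{kl}_{vu}\le\hat S^{kl}_{vu}\,(z^k_v-Y^k_{vu}),\qquad \sum_uE^{kl}_{vu}\ge t\,z^k_v .
\]
\FOR{$v\in F$}
\STATE If $z^k_v\ge1/(2K)$ for some $k$, set $\tau(v)\leftarrow k$ for one such $k$.
\STATE Otherwise keep $\tau(v)$ and declare $v$ undecided.
\ENDFOR
\STATE {\bf Output:} $\tau$ and the set of undecided vertices.
\end{algorithmic}
\end{algorithm}

All these programs are semidefinite programs of polynomial size. The constraints on vectors are linear in their Gram matrix, and the balls of $\|\cdot\|$ and $\|\cdot\|_G$ are semidefinite representable. The running time is therefore polynomial for fixed $K$. As usual we treat the programs as solved exactly; the estimates have enough slack to absorb an inverse polynomial error.

In the statements below, $C$ depends only on $K,\alpha,\eta$, and errors are counted up to a permutation of the labels.

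\begin{theorem}\label{thm:upper}
Assume (A1) and $s=o(n)$. With probability at least $1-C\sqrt{nr/s}-o(1)$ over $\xi$, the following holds for every graph $A$ satisfying \eqref{eq:model}. Sandwich Partition returns at most $2\amin^{-K}$ labelings, and one of them misclassifies fewer than $s$ vertices. If the model is identifiable, it returns a single labeling with this property.
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume (A1) and (A2). There is a symmetric matrix $P$ with $L\le P\le U$ for which the following holds, when $\sigma$ is uniform among labelings with class sizes $\alpha_kn$ and $A$ is drawn from the ordinary SBM with matrix $P$.
\begin{itemize}
\item[(i)] For any algorithm that returns $m$ labelings, the probability that one of them misclassifies fewer than $s$ vertices is at most $Cms/(nr)+o(1)$.
\item[(ii)] If an algorithm that returns one labeling is exactly correct with high probability, then $nr\to0$.
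\end{itemize}
\end{theorem}

Taking $s=1$ gives the criterion announced in the abstract.

\begin{corollary}
In an identifiable model satisfying (A1) and (A2), exact recovery with high probability against every adversary is possible if and only if $nr\to0$. When it is possible, it can be done in polynomial time.
\end{corollary}

To compare with conditions stated through exponents, write $x_j=x^{kl}_j$ and $y_j=x^{lk}_j$, and let $J=\min_{k\ne l}J_{kl}$, where
\[
J_{kl}=\max_{0\le\theta\le1}\ -n\sum_{j:\,x_j\ne y_j}\alpha_j\log\big(x_j^{1-\theta}y_j^{\theta}+(1-x_j)^{1-\theta}(1-y_j)^\theta\big).
\]
Lemma~\ref{lem:one} gives $e^{-J-O(\sqrt J)}\le r\le e^{-J}$. Hence fewer than $s$ errors are achieved when $\liminf J/\log(n/s)>1$, and under (A2) they cannot be achieved when $\limsup J/\log(n/s)<1$. In the sparse case, $J_{kl}$ is asymptotic to
\[
n\max_{0\le\theta\le1}\sum_j\alpha_j\big((1-\theta)x_j+\theta y_j-x_j^{1-\theta}y_j^\theta\big).
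\]
Here are four instances.
\begin{itemize}
\item \emph{Planted partition.} Take $I_{kk}=[p,1]$ and $I_{kj}=[0,q]$ for $j\neq k$, with $q<p\le\min(\eta q,1-1/\eta)$ and $n(p-q)^2/p\to\infty$. The model is identifiable for all community sizes, and $r$ is the same as without the adversary. So a monotone adversary changes the optimal number of errors by at most a constant factor. It does not change the condition for exact recovery at all.
\item \emph{General monotone adversary.} Take $I_{kk}=[P_{kk},1]$ and $I_{kj}=[0,P_{kj}]$ for $j\ne k$. Only $j\in\{k,l\}$ contribute to $J_{kl}$. Let $P=\bar P\log n/n$, with $\bar P$ fixed and positive, and with every diagonal entry larger than every off-diagonal entry. Then $J_{kl}/\log n$ tends to the monotone divergence conjectured by \citet{pw17}. The model is identifiable if, for example, the $\alpha_k$ are distinct.
\item \emph{Dependent edges.} Let $P=\bar P\log n/n$, with $\bar P$ fixed, positive, and with distinct rows. Reweight the law of this SBM by $e^{H(A)}$, where $H$ is any unknown function that changes by at most $\delta$ when one pair is toggled. The resulting graph fits the intervals $[e^{-\delta}P_{kj},e^{\delta}P_{kj}]$. If $\delta=o(1)$, the model is identifiable, and exact recovery remains possible above the Chernoff--Hellinger threshold.
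\item \emph{One community in an arbitrary network.} With $p,q$ as above, take $I_{11}=[p,1]$, $I_{12}=[0,q]$ and $I_{22}=[0,1]$. Then $r$ is the same as if the graph on $V_2$ were random with density $q$. The model is identifiable when $\alpha_1>1/2$.
\end{itemize}

We close with the limits of these results. The optimal leading constant is not determined, and the algorithm needs to know the intervals. If (A1) fails, Theorem~\ref{thm:upper} can be applied after widening the intervals, but we do not claim that the order is then optimal. Some assumption like (A2) is needed for Theorem~\ref{thm:lower}. Indeed, for $I_{11}=\{1\}$, $I_{22}=\{0\}$ and $I_{12}=[0,1]$ we have $r=1$, yet any split of the graph into a clique and an independent set makes at most two errors.

\begin{thebibliography}{99}\small
\bibitem[Abbe et al.(2016)]{abh16} E. Abbe, A. Bandeira, and G. Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inf. Theory}, 2016.
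\bibitem[Abbe and Sandon(2015)]{as15} E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.
\bibitem[Blum and Spencer(1995)]{bs95} A. Blum and J. Spencer. Coloring random and semi-random $k$-colorable graphs. \emph{J. Algorithms}, 1995.
\bibitem[Charikar et al.(2017)]{csv17} M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem[Cheng and Ge(2018)]{cg18} Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. \emph{COLT}, 2018.
\bibitem[Chin et al.(2015)]{crv15} P. Chin, A. Rao, and V. Vu. Stochastic block model and community detection in sparse graphs: a spectral algorithm with optimal rate of recovery. \emph{COLT}, 2015.
\bibitem[Coja-Oghlan(2010)]{co10} A. Coja-Oghlan. Graph partitioning via adaptive spectral techniques. \emph{Combin. Probab. Comput.}, 2010.
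\bibitem[Fei and Chen(2020)]{fc20} Y. Fei and Y. Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem[Feige and Kilian(2001)]{fk01} U. Feige and J. Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem[Feige and Krauthgamer(2000)]{fk00} U. Feige and R. Krauthgamer. Finding and certifying a large hidden clique in a semirandom graph. \emph{Random Struct. Algorithms}, 2000.
\bibitem[Feige and Ofek(2005)]{fo05} U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Struct. Algorithms}, 2005.
\bibitem[Gao et al.(2017)]{gmzz17} C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. \emph{JMLR}, 2017.
\bibitem[Gu\'edon and Vershynin(2016)]{gv16} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Relat. Fields}, 2016.
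\bibitem[Hajek et al.(2016)]{hwx16} B. Hajek, Y. Wu, and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: extensions. \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem[Hopkins et al.(2026)]{hhmrs26} S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.
\bibitem[Huber(1965)]{h65} P. J. Huber. A robust version of the probability ratio test. \emph{Ann. Math. Statist.}, 1965.
\bibitem[Karmalkar et al.(2019)]{kkk19} S. Karmalkar, A. Klivans, and P. Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.
\bibitem[Le et al.(2017)]{llv17} C. M. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Struct. Algorithms}, 2017.
\bibitem[Liu and Moitra(2022)]{lm22} A. Liu and A. Moitra. Minimax rates for robust community detection. \emph{FOCS}, 2022.
\bibitem[Liu et al.(2026)]{lwy26} B. Liu, J. Wang, and M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376, 2026.
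\bibitem[Moitra et al.(2016)]{mpw16} A. Moitra, A. Perry, and A. S. Wein. How robust are reconstruction thresholds for community detection? \emph{STOC}, 2016.
\bibitem[Mossel et al.(2015)]{mns15} E. Mossel, J. Neeman, and A. Sly. Consistency thresholds for the planted bisection model. \emph{STOC}, 2015.
\bibitem[Perry and Wein(2017)]{pw17} A. Perry and A. S. Wein. A semidefinite program for unbalanced multisection in the stochastic block model. \emph{SampTA}, 2017. arXiv:1507.05605.
\bibitem[Raghavendra and Yau(2020)]{ry20} P. Raghavendra and M. Yau. List decodable learning via sum of squares. \emph{SODA}, 2020.
\bibitem[Yun and Proutiere(2014)]{yp14} S.-Y. Yun and A. Proutiere. Accurate community detection in the stochastic block model via spectral algorithms. arXiv:1412.7335, 2014.
\bibitem[Yun and Proutiere(2016)]{yp16} S.-Y. Yun and A. Proutiere. Optimal cluster recovery in the labeled stochastic block model. \emph{NIPS}, 2016.
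\bibitem[Zhang and Zhou(2016)]{zz16} A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.}, 2016.
\bibitem[Zhou(2026)]{z26} Z. Zhou. Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531, 2026.
\bibitem[Zhou and Li(2020)]{zl20} Z. Zhou and P. Li. Rate optimal Chernoff bound and application to community detection in the stochastic block models. \emph{Electron. J. Stat.}, 2020.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Preliminaries}

The letters $c,C$ denote positive constants that depend only on $K,\alpha,\eta$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. We take $n$ large, so that $\nu$ is large too. For $x\in[0,1]$, let $G^x_{vu}=\one\{\xi_{vu}\le x\}$, with zero diagonal. This is an Erd\H os--R\'enyi graph on $V$.

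Besides Bernstein's inequality, we use two known results. The first is Grothendieck's inequality, which states that $\|E\|_G\le2\max p^\top Eq$, the maximum being over sign vectors $p,q$. The second is the following.

\begin{lemma}[\citealp{fo05,crv15,llv17}]\label{lem:fo}
Let $d\ge\max(nx,1)$. With high probability, the principal submatrix of $G^x-\Ex G^x$ on the vertices of degree at most $20d$ has spectral norm $O(\sqrt d)$.
\end{lemma}

Suppose that $x=x^{kl}_j\ne y=x^{lk}_j$, and let $\lambda=S^{kl}_j(1)-S^{kl}_j(0)=\int_y^x\frac{dz}{z(1-z)}$. By (A1),
\begin{equation}\label{eq:basic}
|S^{kl}_j|\le\log\eta,\qquad |\lambda|\asymp\frac{|x-y|}{x+y},\qquad 0\le\Ex S^{kl}_j({\rm Ber}(x))\le\frac{(x-y)^2}{y(1-y)}\le \frac{CD_{kl}}n .
\end{equation}
Let $\Lambda_{kl}$ be a sum of independent variables, with $\alpha_jn$ copies of $S^{kl}_j({\rm Ber}(x^{kl}_j))$ for each $j$. It is the log-likelihood ratio of the two laws in \eqref{eq:risk}, so $r_{kl}=\Ex\min(1,e^{-\Lambda_{kl}})$.

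\begin{lemma}\label{lem:one}
We have $J_{kl}\asymp D_{kl}$ and $e^{-J_{kl}-C\sqrt{D_{kl}}}\le r_{kl}\le e^{-J_{kl}}$. Moreover, for $t\ge0$,
\[
\Prob\{\Lambda_{kl}\le t\}\le e^tr_{kl},\qquad \Prob\{\Lambda_{kl}\le-t\}\le r_{kl}\,e^{C\sqrt{D_{kl}}-ct}.
\]
\end{lemma}

Theorem~\ref{thm:upper} is trivial when $nr>s$, so in the rest of its proof we assume $r\le s/n=e^{-\nu}$. Lemma~\ref{lem:one} then gives $D_{kl}\ge c\nu$ for all $k\neq l$.

We next define the part of the scores that the adversary cannot take away. Let $R^{kl}$ be the $V\times V$ matrix with
\[
R^{kl}_{vu}=\frac{\nu}{D_{kl}}\,S^{kl}_j\big(G^{x}_{vu}\big),\qquad v\in V_k,\ u\in V_j\setminus\{v\},\ x=x^{kl}_j,
\]
and with all other entries zero. If $x^{kl}_j>x^{lk}_j$, then $x^{kl}_j=L_{kj}$ and the score is increasing. If $x^{kl}_j<x^{lk}_j$, then $x^{kl}_j=U_{kj}$ and the score is decreasing. In both cases \eqref{eq:model} implies
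\begin{equation}\label{eq:dom}
\hat S^{kl}_{vu}=-\hat S^{lk}_{vu}\ \ge\ R^{kl}_{vu}\qquad\text{whenever } v\in V_k\text{ and }\tau(u)=\sigma(u).
\end{equation}
This is the only property of $A$ that the analysis of Step 3 uses.

Let $W(t)$ be the set of vertices $v$ such that $\sum_uR^{\sigma(v)l}_{vu}<t$ for some $l\ne\sigma(v)$. Consider the following properties, none of which involves $A$.
\begin{itemize}
\item[(H1)] $|W(2t_1)|\le f/20$, \ $|W(-t_1/2)|\le s/\nu$, \ and \ $|W(2t_2)|\le s/20$.
\item[(H2)] There is a set $X$ with $|X|\le s/\nu$ such that every $R^{kl}$, with its rows in $X$ set to zero, lies in $\cN(V)$.
\item[(H3)] For every $F\subseteq V$ with $|F|\le f$, the $F\times F$ block of every $R^{kl}$ is thin.
\item[(H4)] For every endpoint $x$ of an interval, $\|G^x-x\one\one^\top\|_G\le C_0n\sqrt{1+nx}$.
\end{itemize}

\begin{lemma}\label{lem:H}
There are constants $C_0\ge1$ and $\epsilon\in(0,1)$ such that, for every fixed $t_2>0$, (H1)--(H4) hold with probability at least $1-C_{t_2}\sqrt{nr/s}-o(1)$.
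\end{lemma}

The remaining lemmas are deterministic and assume (H1)--(H4). The first describes one call to Certify. In it, $\tilde R^{kl}$ denotes the $F\times V$ block of $R^{kl}$, with its rows in $X$ set to zero.

\begin{lemma}\label{lem:certify}
Let $B=\{u:\tau(u)\ne\sigma(u)\}$ satisfy $|B\cap F|\le b$ and $|B\setminus F|\le C_1b/\nu$. Let $\cK$ be $\cN(F)$ or $\cN'(F)$, and suppose that it contains every $\tilde R^{kl}$. Suppose also that
\begin{equation}\label{eq:resilient}
\big|\{v\in F:\ |\langle E_v,Y_v\rangle|>t/(16K)\}\big|\le\beta\qquad\text{for all }E\in\cK,\ Y\in\cY(F,b).
\end{equation}
Then ${\rm Certify}(\tau,F,b,t,\cK)$ decides wrongly on at most $|X|+|W(-t/2)|+3K^2\beta$ vertices, and leaves at most $2(|X|+|W(2t)|+K^2\beta)$ vertices undecided.
\end{lemma}

\begin{lemma}\label{lem:improve}
There are constants $\gamma_0,C_1,t_2$, determined by $K,C_0,\epsilon$, with the following property. If $s\le b\le2\gamma_0n$ and $\tau$ differs from $\sigma$ on at most $b$ vertices, then after the round of Step 3 with parameter $b$ it differs from $\sigma$ on at most $b/2$ vertices.
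\end{lemma}

\begin{lemma}\label{lem:rough}
Given $\gamma_0$, there are constants $\gamma,\zeta$ such that $|\mathcal L|\le2\amin^{-K}$ and some member of $\mathcal L$ is within distance $\gamma_0n$ of $\sigma$. If the model is identifiable, then some member passes the test, and every member that passes is within distance $\gamma_0n$ of $\chi\circ\sigma$ for some symmetry $\chi$.
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thm:upper}:}
Fix the constants by Lemmas~\ref{lem:H}, \ref{lem:improve} and \ref{lem:rough}, in this order. Assume (H1)--(H4), and let $A$ be any graph satisfying \eqref{eq:model}. By Lemma~\ref{lem:rough}, some $\tau\in\mathcal L$ has at most $\gamma_0n$ errors. The first value of $b$ lies in $[\gamma_0n,2\gamma_0n]$ and the last is $s$. By Lemma~\ref{lem:improve} and induction, the final labeling has at most $s/2$ errors.

In the identifiable case, the selected labeling is close to $\chi\circ\sigma$ for a symmetry $\chi$. A symmetry preserves the scores and the numbers $D_{kl}$. After renaming the labels by $\chi^{-1}$, the same argument applies. \qed

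\subsection{Proof of Lemma~\ref{lem:one}}

We drop the indices $kl$. The case $D=0$ is trivial, so let $D>0$. Put $\psi(\theta)=-\log\Ex e^{-\theta\Lambda}$. Then $\psi(0)=\psi(1)=0$ and $J=\max_{[0,1]}\psi$.

Under the law tilted by $e^{-\theta\Lambda}$, the Bernoulli variables remain independent, with parameters $z_j$ between $x^{kl}_j$ and $x^{lk}_j$. By \eqref{eq:basic} and (A1), uniformly in $\theta\in[0,1]$,
\[
-\psi''(\theta)={\rm Var}_\theta\,\Lambda=\sum_j\alpha_jn\,\lambda_j^2z_j(1-z_j)\asymp D .
\]
Hence $J\asymp D$ and $\psi'(0)\le CD$. By concavity, the maximizer $\theta^*$ satisfies $J\le\theta^*\psi'(0)$, so $\theta^*\ge c$. Under the law tilted at $\theta^*$, the variable $\Lambda$ has mean zero and variance at most $CD$. Now
\[
r=e^{-J}\,\Ex_{\theta^*}\big[e^{\theta^*\Lambda}\min(1,e^{-\Lambda})\big],
\]
and the quantity in brackets lies between $e^{-|\Lambda|}$ and $1$. Jensen's inequality gives the two bounds on $r$.

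The first tail bound follows from $\one\{\Lambda\le t\}\le e^t\min(1,e^{-\Lambda})$. The second follows from $\Prob\{\Lambda\le-t\}\le e^{-\theta^*t-J}$ and the lower bound on $r$. \qed

\subsection{Proof of Lemma~\ref{lem:H}}

{\bf Proof of (H1):} A row sum of $R^{kl}$ in $V_k$ is distributed as $\nu/D_{kl}$ times $\Lambda_{kl}$ with one term removed, and that term is at most $\log\eta$ in absolute value. By Lemma~\ref{lem:one}, there is a constant $C'\ge1$ with $e^{D_{kl}}\le r_{kl}^{-C'}$. So for $v\in V_k$ and $0\le t\le\nu/(2C')$,
\[
\Prob\Big\{\sum_uR^{kl}_{vu}<t\Big\}\le\eta\,e^{tD_{kl}/\nu}r_{kl}\le\eta\,r^{1-C't/\nu}\le\eta\sqrt{nr/s}\ e^{C't}\,\frac sn .
\]
The last step uses $r=(nr/s)e^{-\nu}$ and $nr\le s$. Thus $\Ex|W(t)|\le K\eta\sqrt{nr/s}\,e^{C't}s$.

Take $\epsilon=1/(40C')$. Then $\Ex|W(2t_1)|\le Cse^{\nu/20}=o(f)$, and $\Ex|W(2t_2)|\le C_{t_2}\,s\sqrt{nr/s}$. The second tail bound of Lemma~\ref{lem:one}, together with $D_{kl}\ge c\nu$, gives
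\[
\Ex|W(-t_1/2)|\le Cnr\max_{k\ne l}e^{C\sqrt{D_{kl}}-c\epsilon D_{kl}}=o(s/\nu).
\]
Markov's inequality now shows that (H1) holds with the stated probability.

\medskip
For the next two properties, consider a nonzero block $V_k\times V_j$ of $R^{kl}$. Put $x=x^{kl}_j$ and $\mu=\lambda\nu/D_{kl}$. By \eqref{eq:basic} and $D_{kl}\ge c\nu$, on this block
\begin{equation}\label{eq:block}
R^{kl}=\Ex R^{kl}+\mu\,(G^x-\Ex G^x),\qquad 0\le\Ex R^{kl}_{vu}\le C\nu/n,\qquad|\mu|\le C,\qquad\mu^2nx\le C\nu .
\end{equation}
There are at most $K^3$ such blocks, so we may treat them one at a time.

\medskip\noindent
{\bf Proof of (H2):} Let $d=\max(nx,\nu)$. Let $X_0$ be the set of vertices of degree greater than $20d$ in $G^x$, and let $X_1$ consist of these vertices and their neighbors. Writing $\deg$ for the degree of a fixed vertex,
\[
\Ex|X_1|\le n\,\Ex\big[(1+\deg)\one\{\deg>20d\}\big]\le ne^{-20d}\,\Ex e^{2\deg}\le ne^{-13d}.
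\]
With high probability, therefore, $|X_1|\le ne^{-12d}\le se^{-11\nu}$.

Consider the rows of $G^x-\Ex G^x$ outside $X_1$. Their part in the columns outside $X_0$ has norm $O(\sqrt d)$, by Lemma~\ref{lem:fo}. Their entries in the columns of $X_0$ all equal $-x$, so that part has norm at most $x\sqrt{n|X_0|}\le de^{-6d}\le1$. By \eqref{eq:block}, $|\mu|\sqrt d\le C\sqrt\nu$. Hence (H2) holds, with $X$ the union of the sets $X_1$ over all blocks and with $M$ the mean part.

\medskip\noindent
{\bf Proof of (H3):} On $F\times F$, the rows of $\Ex R^{kl}$ have $\ell_1$-norm at most $C\nu f/n=o(1)$. We put this matrix in $Q_1$. For the centered part there are two cases.

\emph{Case $|\mu|\ge e^{-\nu/5}$.} By \eqref{eq:block}, $nx\le C\nu e^{2\nu/5}\le e^{\nu/2}$, and so $fx\le e^{-2\nu/5}$. The term $-\mu\Ex G^x$ has rows of $\ell_1$-norm $o(1)$ on $F\times F$, and we put it in $Q_1$. For $1\le i\le f$, the probability that some $i$ vertices span at least $3i$ edges of $G^x$ is at most
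\[
\Big(\frac{en}i\Big)^i\Big(\frac{e\,ix}6\Big)^{3i}\le\big(e\cdot nx\cdot(ix)^2\big)^i\le\big(e^{1-3\nu/10}\big)^i .
\]
The sum over $i$ is $o(1)$. So, with high probability, every nonempty set of at most $f$ vertices contains a vertex with at most five neighbors in the set. Remove such vertices from $F$ one at a time, and orient each edge away from the endpoint removed first. This writes the $F\times F$ block of $G^x$ as $O+O^\top$, where $O$ has at most five ones in each row. We put the relevant block of $\mu O$ in $Q_1$, and that of $\mu O^\top$ in $Q_2$.

\emph{Case $|\mu|<e^{-\nu/5}$.} Let $p,q\in\{-1,0,1\}^V$ be supported on a common set of at most $f$ vertices. There are at most $(9en/f)^f\le e^{\nu f}$ such pairs. The variable $\mu\,p^\top(G^x-\Ex G^x)q$ is a sum of independent centered terms, each bounded by $2e^{-\nu/5}$, with total variance at most $Cf^2\nu/n$. By Bernstein's inequality, with probability at least $1-2e^{-2\nu f}$ its absolute value is at most
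\[
C\Big(\sqrt{\frac{f^2\nu}n\cdot\nu f}+e^{-\nu/5}\nu f\Big)=C\nu f\big(e^{-9\nu/20}+e^{-\nu/5}\big)\le C\nu e^{-\nu/10}s=o(s).
\]
Take a union bound over $p,q$ and apply Grothendieck's inequality. With high probability, for all $F$ at once, the centered part of the block has $\|\cdot\|_G$-norm $o(s)$ on $F\times F$. We put it in $Q_3$.

\medskip\noindent
{\bf Proof of (H4):} For sign vectors $p,q$, the variable $p^\top(G^x-\Ex G^x)q$ is a sum of independent centered terms bounded by $2$, with total variance at most $2n^2x$. By Bernstein's inequality and a union bound over the $4^n$ pairs, with high probability it is always at most $Cn\sqrt{1+nx}$. The diagonal of $x\one\one^\top$ contributes at most $n$. Grothendieck's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:certify}}

Put $h=t/(16K)$. The class $\cK$ is closed under setting rows or columns to zero. For every $z\in\{0,1\}^F$, the matrix $z\one_B^\top$ is a mask: take $a_v=z_ve$ and $g_u=\one\{u\in B\}e$ for a unit vector $e$.

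\medskip\noindent
{\bf Undecided vertices.} Let $H$ be the set of $v\in F\setminus(X\cup W(2t))$ such that $|\langle\tilde R^{\sigma(v)l}_v,\one_B\rangle|\le h$ for all $l\ne\sigma(v)$. By \eqref{eq:resilient},
\[
|F\setminus H|\le|X|+|W(2t)|+K^2\beta.
\]
Set $z^k=\one_{H\cap V_k}$, $Y^k=z^k\one_B^\top$, and $E^{kl}_{vu}=z^k_v\,\tilde R^{kl}_{vu}\one\{u\notin B\}$. The entrywise constraint on $E^{kl}$ holds by \eqref{eq:dom}. The row sums of $E^{kl}$ on $H\cap V_k$ are at least $2t-h\ge t$, and its other rows vanish. So this point is feasible, and its value is $|H|$.

An optimal solution therefore satisfies $\sum_{v\in F}(1-\sum_kz^k_v)\le|F\setminus H|$. All terms of this sum are nonnegative, and each undecided vertex contributes more than $1/2$. This proves the bound on undecided vertices.

\medskip\noindent
{\bf Wrong decisions.} Take any feasible solution and any $k\ne l$. Let $v\in V_l\cap F$ lie outside $X\cup W(-t/2)$. Since $z^k_v-Y^k_{vu}\ge0$, inequality \eqref{eq:dom} gives
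\[
E^{kl}_{vu}\le-\tilde R^{lk}_{vu}(z^k_v-Y^k_{vu})\qquad\text{for }u\notin B.
\]
Let $R'$ be $\tilde R^{lk}$ with its columns in $B$ set to zero. Summing over $u$, we get
\[
tz^k_v\ \le\ \sum_uE^{kl}_{vu}\ \le\ -z^k_v\sum_u\tilde R^{lk}_{vu}+\langle E^{kl}_v,\one_B\rangle+z^k_v\langle\tilde R^{lk}_v,\one_B\rangle+\langle R'_v,Y^k_v\rangle .
\]
The first term on the right is at most $tz^k_v/2$. By \eqref{eq:resilient}, for all but $3\beta$ vertices $v$, each of the three inner products is at most $h$ in absolute value. For such $v$ we obtain $z^k_v\le6h/t=3/(8K)<1/(2K)$, so $v$ is not given the label $k$. Summing over the pairs $(k,l)$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:improve}}

Let $M+N\in\cN(F)$, and let $Y$ be a mask with vectors $a_v,g_u$. For a set $\Gamma$ of columns, put $b_\Gamma=\sum_{u\in \Gamma}\|g_u\|^2$. Then
\begin{equation}\label{eq:MN}
\Big|\sum_{u\in \Gamma}M_{vu}Y_{vu}\Big|\le\frac{C_0\nu b_\Gamma}n,\qquad
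\sum_v\Big(\sum_{u\in \Gamma}N_{vu}Y_{vu}\Big)^2\le\sum_v\Big\|\sum_{u\in \Gamma}N_{vu}g_u\Big\|^2\le C_0^2\nu b_\Gamma .
\end{equation}

\noindent{\bf First call.} Here all rows take part, and $h=t_1/(16K)=\epsilon\nu/(16K)$. Take $\gamma_0=\epsilon/(64KC_0)$ and apply \eqref{eq:MN} with $\Gamma=V$. The $M$ part is at most $h/2$ in every row. So \eqref{eq:resilient} holds with
\[
\beta=\frac{4C_0^2\nu b}{h^2}=\frac{1024K^2C_0^2}{\epsilon^2}\cdot\frac b\nu .
\]
Put $C_1=2+3072K^4C_0^2/\epsilon^2$. By (H1), (H2) and Lemma~\ref{lem:certify}, the call makes at most $C_1b/\nu$ wrong decisions, and the undecided set satisfies
\[
|F|\le f/10+C_1b/\nu .
\]
If $b>f$, the round ends here, with at most $b/10+2C_1b/\nu\le b/2$ errors.

\medskip\noindent
{\bf Second call.} Suppose that $b\le f$, so that $|F|\le f$. The vertices of $F$ have kept their labels. Hence the new error set $B$ satisfies $|B\cap F|\le b$ and $|B\setminus F|\le C_1b/\nu$. By (H2) and (H3), the class $\cN'(F)$ contains every $\tilde R^{kl}$. The set $F$ depends on $A$, which is harmless because (H3) holds for all small sets.

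It remains to check \eqref{eq:resilient}. Let $E\in\cN'(F)$ and $Y\in\cY(F,b)$. Split $\langle E_v,Y_v\rangle$ into five terms, using $E=M+N$ on the columns outside $F$ and $E=Q_1+Q_2+Q_3$ on the columns in $F$.
\begin{itemize}
\item By \eqref{eq:MN} with $\Gamma=V\setminus F$, the $M$ term is at most $C_0C_1$ in absolute value.
\item By the same inequality, the squares of the $N$ terms sum over $v$ to at most $C_0^2C_1b$.
\item The $Q_1$ term is at most $C_0$ in absolute value, because $0\le Y_{vu}\le1$.
\item The absolute values of the $Q_2$ terms sum to at most $\sum_{u\in F}\|g_u\|^2\sum_v|(Q_2)_{vu}|\le C_0b$.
\item The absolute values of the $Q_3$ terms sum to at most $\|Q_3\|_G\le s\le b$, since signs can be absorbed in the vectors $a_v$.
\end{itemize}
Let $h=t_2/(16K)\ge4C_0(C_1+1)$. If $|\langle E_v,Y_v\rangle|>h$, then one of the $N$, $Q_2$ and $Q_3$ terms exceeds $h/4$ in absolute value. So \eqref{eq:resilient} holds with
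\[
\beta=\Big(\frac{16C_0^2C_1}{h^2}+\frac{4C_0+4}h\Big)b .
\]
Choose the constant $t_2$ so large that $\beta\le b/(50K^2)$. By Lemma~\ref{lem:certify}, (H1) and (H2), the number of errors after the call is at most
\[
\frac{C_1b}\nu+3|X|+3|W(2t_2)|+5K^2\beta\le\frac{(C_1+3)b}\nu+\frac{3b}{20}+\frac b{10}\le\frac b2 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:rough}}

Let $\gamma\le\gamma_0$ be chosen below, and put $\zeta=\gamma\amin/(10K^2)$. Fix a block $(k,j)$, and let $(Z,E)$ solve \eqref{eq:P1} with $x=L_{kj}$.

\medskip\noindent
{\bf Claim 1.} \emph{The matrix $T^{kj}$ has at most $\zeta n^2$ zeros on $V_k\times V_j$.}

By \eqref{eq:model} and (H4), the matrix $Z^*=\one_{V_k}\one_{V_j}^\top$ is feasible, with $E^*_{vu}=(G^x_{vu}-x)Z^*_{vu}$. By convexity, so is $Z'=(1-\theta)Z+\theta Z^*$, where $\theta=\zeta^2/4$. Every entry satisfies $\sqrt{Z'_{vu}}\ge\sqrt{Z_{vu}}-\theta$. An entry of $V_k\times V_j$ with $Z_{vu}\le\theta/4$ satisfies $\sqrt{Z'_{vu}}\ge\sqrt\theta\ge\sqrt{Z_{vu}}+\sqrt\theta/2$. Since $Z$ is optimal, there are at most $2\sqrt\theta\,n^2=\zeta n^2$ such entries.

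\medskip\noindent
{\bf Claim 2.} \emph{If $I_{li}$ lies below $I_{kj}$ and $n\Delta(I_{kj},I_{li})$ is large enough, then $T^{kj}$ has at most $\zeta n^2$ ones on $V_l\times V_i$.}

Put $y=U_{li}<x$. On $V_l\times V_i$ we have $E_{vu}\le(G^y_{vu}-y)Z_{vu}-(x-y)Z_{vu}$. Summing over the block and using (H4),
\[
\sum_{V_l\times V_i}Z_{vu}\le\frac{\|E\|_G+\|G^y-y\one\one^\top\|_G}{x-y}\le\frac{2C_0n\sqrt{1+nx}}{x-y}\le\frac{Cn^2}{\sqrt{n\Delta(I_{kj},I_{li})}} .
\]
The last step uses $nx\ge n\Delta\ge1$. Each one of $T^{kj}$ contributes at least $\zeta^2/16$ to the left side, which proves the claim.

\medskip\noindent
{\bf The list.} For each pair $\{k,l\}$, the index $j$ chosen in Step 2 satisfies $n\Delta(I_{kj},I_{lj})\ge D_{kl}/K\to\infty$, so both claims apply. Let $w$ be uniform in $V_1\times\dots\times V_K$. The expected number of vertices of $V_k\cup V_l$ with the wrong preference between $k$ and $l$ is at most $2\zeta n/\amin$. Hence $\tau_w$ has on average at most $K^2\zeta n/\amin=\gamma n/10$ errors.

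By Markov's inequality, at least $(\amin n)^K/2$ tuples give labelings within distance $\gamma n/5$ of $\sigma$. These labelings are all popular. By maximality, some member of $\mathcal L$ is within distance $4\gamma n/5$ of one of them, and thus within distance $\gamma n$ of $\sigma$. The balls of radius $2\gamma n/5$ around the members of $\mathcal L$ are disjoint, and each accounts for at least $(\amin n)^K/2$ of the $n^K$ tuples. So $|\mathcal L|\le2\amin^{-K}$.

\medskip\noindent
{\bf The test.} A labeling within distance $\gamma n$ of $\sigma$ passes, by the two claims and because $\zeta+2\gamma\le3\gamma$. Conversely, let $\tau$ pass, and put $\pi_{kk'}=|V_k\cap\tau^{-1}(k')|/n$. The row sums of $\pi$ equal $\alpha$, and its column sums are within $\gamma$ of $\alpha$.

Suppose that $(k,j)$ and $(k',j')$ are separated. Consider the matrix $T$ of the higher of the two blocks, on the rectangle
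\[
(V_k\cap\tau^{-1}(k'))\times(V_j\cap\tau^{-1}(j')).
\]
If $(k,j)$ is higher, Claim 1 bounds its zeros and the test bounds its ones. If $(k',j')$ is higher, the test bounds its zeros and Claim 2 bounds its ones. In both cases $\pi_{kk'}\pi_{jj'}\le\zeta+3\gamma\le4\gamma$.

As $\gamma\to0$, every limit point of matrices with these properties is supported on the graph of a symmetry, by identifiability. By compactness, if $\gamma$ is small enough, then $\pi$ has mass at most $\gamma_0$ outside the graph of some symmetry. There are finitely many possible separation relations and symmetry groups, so $\gamma$ depends only on $K,\alpha,\gamma_0$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Preliminaries}

Choose $k\ne l$ with $r_{kl}=r$. Let $P_{kl}$ be the point given by (A2), and let $P_{kk}$ and $P_{ll}$ be the points of $I_{kk}$ and $I_{ll}$ closest to it. For $j\notin\{k,l\}$, put $(P_{kj},P_{lj})=(x^{kl}_j,x^{lk}_j)$. Complete $P$ symmetrically within the intervals. Then $(P_{kj},P_{lj})$ is a closest pair for every $j$, so $S^{kl}_j$ is the log-likelihood ratio of ${\rm Ber}(P_{kj})$ to ${\rm Ber}(P_{lj})$. Conditioning on its coins, we may assume that the algorithm is deterministic.

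For $v\in V_k$, let $\Lambda_v=\sum_{u\ne v}S^{kl}_{\sigma(u)}(A_{vu})$. For $v\in V_l$, define $\Lambda_v$ in the same way with $S^{lk}$. Put
\[
\phi_v=\min(1,e^{-\Lambda_v}),\qquad\Phi_i=\sum_{v\in V_i}\phi_v,\qquad\mu_i=\Ex\Phi_i\qquad(i=k,l).
\]
Removing one observation can only make a test harder. Hence $\Ex\phi_v\ge r$ and $\mu_i\ge\amin nr$. We write $d_H$ for the Hamming distance.

\begin{lemma}\label{lem:swap}
For every labeling $\hat\sigma=\hat\sigma(A)$ and every integer $s\ge1$,
\[
\Ex\big[(\Phi_k-s+1)_+(\Phi_l-s+1)_+\,\one\{d_H(\hat\sigma,\sigma)<s\}\big]\le\eta^2s^2\,\Prob\{2\le d_H(\hat\sigma,\sigma)\le s+1\}.
\]
\end{lemma}

\begin{lemma}\label{lem:moments}
For $i=k,l$ we have ${\rm Var}\,\Phi_i\le\mu_i+C\mu_i^2D_{kl}/n$. Moreover,
\[
\Ex[\Phi_k\Phi_l]\ge c\mu_k\mu_l,\qquad \Ex[\Phi_k^2\Phi_l^2]\le C(\mu_k+\mu_k^2)(\mu_l+\mu_l^2).
\]
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thm:lower}:}
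(i) We may assume that $s\le\amin nr/4$, since otherwise the bound is trivial. Then $r\ge1/n$, so $D_{kl}\le C\log n$ by Lemma~\ref{lem:one}. By Lemma~\ref{lem:moments} and Chebyshev's inequality, the event $\mathcal E=\{\min(\Phi_k,\Phi_l)\ge\amin nr/2\}$ fails with probability at most $C/(nr)+o(1)$. For any $\hat\sigma$, Lemma~\ref{lem:swap} gives
\[
\Prob\big(\mathcal E\cap\{d_H(\hat\sigma,\sigma)<s\}\big)\le\frac{\eta^2s^2}{(\amin nr/4)^2}\le\frac{Cs}{nr}.
\]
A union bound over the $m$ outputs and their $K!$ relabelings proves (i).

(ii) Apply Lemma~\ref{lem:swap} with $s=1$ to each relabeling of the output. If some relabeling is at distance exactly $2$ from $\sigma$, then for large $n$ the algorithm has failed. Therefore
\[
\Ex[\Phi_k\Phi_l\one\{\text{success}\}]\le\eta^2K!\,\Prob\{\text{failure}\}\to0,
\]
and so $\Phi_k\Phi_l\to0$ in probability. Suppose that $nr$ stays above a positive constant along a subsequence. Then so do $\mu_k$ and $\mu_l$. By Lemma~\ref{lem:moments} and the Paley--Zygmund inequality, $\Phi_k\Phi_l$ then exceeds a positive constant with probability bounded away from zero. This is a contradiction. \qed

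\subsection{Proof of Lemma~\ref{lem:swap}}

For $u\in V_k$ and $v\in V_l$, let $\sigma^{uv}$ be $\sigma$ with the labels of $u$ and $v$ exchanged. The exchange preserves the prior and the edge probability of the pair $uv$. Hence
\[
\frac{\Prob(\sigma^{uv},A)}{\Prob(\sigma,A)}=\exp\big(-\Lambda_u-\Lambda_v+S^{kl}_l(A_{uv})+S^{lk}_k(A_{uv})\big)\ge\eta^{-2}\phi_u\phi_v .
\]
Multiply by $\eta^2\Prob(\sigma,A)$, and sum over all $(\sigma,A,u,v)$ such that $d_H(\hat\sigma,\sigma)<s$ and $\hat\sigma$ is correct at both $u\in V_k$ and $v\in V_l$.

At most $s-1$ vertices are excluded, and $\phi\le1$. So the sum on the right is at least the expectation in the lemma. On the left, change variables to $\sigma'=\sigma^{uv}$. Then $2\le d_H(\hat\sigma,\sigma')\le s+1$, and $u,v$ are errors of $\hat\sigma$ with $\sigma'(u)=l$ and $\sigma'(v)=k$. For given $(\sigma',A)$ there are at most $((s+1)/2)^2\le s^2$ such pairs. \qed

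\subsection{Proof of Lemma~\ref{lem:moments}}

By symmetry we may fix $\sigma$. For distinct $u,v\in V_i$, the variables $\phi_u$ and $\phi_v$ are independent given $A_{uv}$. Let $g(a)=\Ex[\phi_u\mid A_{uv}=a]$, and let $\lambda$ be the slope of the score of this pair. Toggling $A_{uv}$ changes $\phi_u$ by a factor of at most $e^{|\lambda|}$, so $|g(1)-g(0)|\le C|\lambda|\,\Ex\phi_u$. By \eqref{eq:basic},
\[
{\rm Cov}(\phi_u,\phi_v)=P_{ii}(1-P_{ii})\big(g(1)-g(0)\big)^2\le C\frac{D_{kl}}n(\Ex\phi_u)^2 .
\]
Together with ${\rm Var}\,\phi_u\le\Ex\phi_u$, this gives the variance bound.

Now let $\Gamma\subseteq V_k\cup V_l$ have at most four elements. For each $v\in \Gamma$, delete from $\Lambda_v$ the terms that come from pairs inside $\Gamma$. This changes $\phi_v$ by a factor of at most $\eta^3$, and makes these variables independent. Hence
\[
\Ex\prod_{v\in \Gamma}\phi_v\asymp\prod_{v\in \Gamma}\Ex\phi_v .
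\]
Expanding $\Phi_k\Phi_l$ and $\Phi_k^2\Phi_l^2$, and using $\phi_v^2\le\phi_v$, gives the other two bounds. \qed

\end{document}
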